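# A Short Proof of the Convex Complexity Bounds for the Homeomorphic Proximal Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Hom-PALM solves convex programs with affine equalities while projecting only onto a unit ball. Its main convergence theorem bounds the total number of inner iterations by $\widetilde{\mathcal O}(\epsilon^{-1/2})$ for strongly convex objectives and by $\widetilde{\mathcal O}(\epsilon^{-1})$ for convex ones. The existing proof imports a separate convergence theory for each of the method's three loops. We give a short, self-contained proof under the same assumptions and with the same penalty and proximal schedules. Each loop is analyzed by comparing its iterate with an explicit test point. The argument needs neither bounded multipliers nor any warm-start estimate, and it invokes no external convergence theorem.

## 1 Introduction

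First-order methods for constrained convex optimization often spend most of their time on projections. Reparameterization avoids this cost by writing the constraint set as the image of a ball and taking gradient steps there (Liu et al., 2025). **Hom-PALM** (Anonymous, 2026) extends the approach to equality constraints through three nested loops. A proximal augmented Lagrangian loop calls an accelerated solver, **Hom-APG**, which in turn calls projected gradient descent on the ball, **Hom-PGD**.

The main result for this method, Theorem 1 of Anonymous (2026), gives the two convex rates above. Its proof rests on the results in Table 1. Much of the work in those results serves to keep the primal–dual iterates bounded and to show that each subproblem starts close to its solution.

**Table 1:** What each loop requires.

| Loop | Imported by the existing proof | Used here |
|---|---|---|
| Hom-PALM | Li & Qu (2021): stability of inexact proximal iterates, and a recursion linking successive subproblem gaps | Compare with a solution and complete a square |
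| Hom-APG | Lin et al. (2018): error accumulation in Catalyst, and a warm-start bound | One potential that contracts up to an additive error |
| Hom-PGD | Liu et al. (2025): linear convergence after reparameterization | Compare with a point on the segment to the minimizer |

Appendix A discusses other available analyses and the origin of the ideas we use. Our question is: *do the rates depend on bounded multipliers and warm starts at all?* They do not, for two reasons.

▷ **The multipliers may drift.** On a compact set, the proximal term can be counted as part of the subproblem error. Completing a square then shows that the $k$-th multiplier has norm $\mathcal O(\sqrt k)$. This suffices, because there are only $\mathcal O(\log(1/\epsilon))$ outer iterations.

▷ **Every subproblem may start anywhere.** Initial gaps are polynomial in the penalty parameter, and both inner loops converge linearly. An arbitrary start therefore costs only a logarithmic factor.

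## 2 Problem Statement and Reparameterization

The problem is
$$
\min_x\ f(x)\quad\text{s.t.}\quad x\in\mathcal C,\quad \varphi(x):=Ax-b=0, \tag{P}
$$
where $\mathcal C\subset\mathbb R^n$ is compact and convex with diameter $D>0$. Let $x^*$ be a solution and put $f^*=f(x^*)$. The method accesses $\mathcal C$ through a homeomorphism $\Psi:\mathcal B\to\mathcal C$ from the closed Euclidean unit ball. We write $\Pi_{\mathcal B}$ for the projection onto that ball.

A point $x$ is **$\epsilon$-optimal** if $x\in\mathcal C$, $\|\varphi(x)\|\le\epsilon$ and $f(x)-f^*\le\epsilon$.

## 3 The Hom-PALM Method

### 3.1 Outer Updates

Fix $\beta_0,\epsilon_0>0$ and $c_1,c_2\in(0,1)$. The proximal weights, penalties and tolerances are
$$
\beta_k=\beta_0c_1^k,\qquad \rho_k=1/\beta_k,\qquad \epsilon_k=\epsilon_0\min\{c_1,c_2\}^k. \tag{1}
$$
The $k$-th subproblem is to minimize $P_k\circ\Psi$ over $\mathcal B$, where
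$$
P_k(x)=f(x)+\langle\gamma_k,\varphi(x)\rangle+\frac{\rho_k}2\|\varphi(x)\|^2+\frac{\beta_k}2\|x-x_k\|^2. \tag{2}
$$
This is Hom-PALM with $\theta=0$ and the proximal term $\frac12\|\Psi(z)-\Psi(z_k)\|^2$.

> **Algorithm 1: Hom-PALM**
>
> **Input:** $z_1\in\mathcal B$ and a multiplier $\gamma_1$. Set $x_1=\Psi(z_1)$.
>
> **For** $k=1,2,\dots$:
> 1. Obtain $z_{k+1}$ by running Hom-APG on $P_k$ from $z_k$.
> 2. Set $x_{k+1}=\Psi(z_{k+1})$ and $\gamma_{k+1}=\gamma_k+\rho_k\varphi(x_{k+1})$.

### 3.2 Accelerated Inner Solves

The momentum recursion in Anonymous (2026, Algorithm 5) starts at its fixed point, so the solver takes the following form.

> **Algorithm 2: Hom-APG**
>
> **Input:** a $\mu$-strongly convex $F$, a point $z\in\mathcal B$, parameters $\lambda,M>0$, and integers $N,T\ge1$. Set $\tau=\sqrt{\mu/(\mu+\lambda)}$ and $u_0=y_0=\Psi(z)$.
>
> **For** $j=0,\dots,N-1$:
> 1. Let $Q_j(x)=F(x)+\frac\lambda2\|x-y_j\|^2$.
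> 2. Starting at any $z\in\mathcal B$, take $T$ Hom-PGD steps $z\leftarrow\Pi_{\mathcal B}\big(z-\frac1M\nabla(Q_j\circ\Psi)(z)\big)$.
> 3. Set $u_{j+1}=\Psi(z)$ and $y_{j+1}=u_{j+1}+\frac{1-\tau}{1+\tau}(u_{j+1}-u_j)$.
>
> **Output:** the last $z$.

An *inner iteration* means one Hom-PGD step.

## 4 Theoretical Guarantees

**General assumptions.** The following are among the hypotheses of the original theorem.

- **(A1)** On $\mathcal C$, the function $f$ is $L_f$-smooth and $\mu_f$-strongly convex with $\mu_f\ge0$, and $\|\nabla f\|\le G_f$.
- **(A2)** $\Psi$ satisfies $\kappa_1\|z-z'\|\le\|\Psi(z)-\Psi(z')\|\le\kappa_2\|z-z'\|$ with $\kappa_1>0$, and its Jacobian is $L_\Psi$-Lipschitz.
- **(A3)** Strong duality holds: for some $\gamma^*$ and $\bar\rho\ge0$, the minimum of $f+\langle\gamma^*,\varphi\rangle+\frac{\bar\rho}2\|\varphi\|^2$ over $\mathcal C$ is $f^*$.

Hidden constants may depend on the problem, $\Psi$, $\gamma_1$ and the schedules. They do not depend on $k$, $\epsilon$ or the starting points in $\mathcal B$. All proofs are in Appendices B and C.

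### 4.1 Inner and Outer Guarantees

**Proposition 4.1 (Inner solver).** *Let $F$ be $\mu$-strongly convex and $L$-smooth on $\mathcal C$ with $\|\nabla F\|\le G$, where $\mu,G>0$. Given $\lambda,\eta>0$, run Algorithm 2 with*
$$
\begin{aligned}
M&=\kappa_2^2(L+\lambda)+L_\Psi(G+2\lambda D), &
\sigma&=\frac{(\mu+\lambda)\kappa_1^2}{(\mu+\lambda)\kappa_1^2+2M},\\
N&=\Big\lceil\frac2\tau\log\Big(1+\frac{2GD}\eta\Big)\Big\rceil, &
T&=1+\Big\lceil\frac1\sigma\log\Big(1+\frac{64M}{\tau^2\eta}\Big)\Big\rceil.
\end{aligned} \tag{3}
$$
*Then $F(u_N)\le\min_{\mathcal C}F+\eta$.*

**Proposition 4.2 (Outer updates).** *Suppose $P_k(x_{k+1})\le P_k(x^*)+\epsilon_k$ for every $k$, and let $c=D^2+2\epsilon_0/\beta_0$. Then $\|\gamma_k-\gamma^*\|^2\le\|\gamma_1-\gamma^*\|^2+c(k-1)$. Moreover, both $\|\varphi(x_{k+1})\|$ and $f(x_{k+1})-f^*$ are at most*
$$
e_k:=\beta_k\max\Big\{\|\gamma_{k+1}-\gamma_k\|,\ \tfrac12\big(\|\gamma_k\|^2+c\big)\Big\}. \tag{4}
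$$

### 4.2 Overall Complexity

On $\mathcal C$ we have $\|\varphi(x)\|=\|A(x-x^*)\|\le\|A\|D$. Hence $F=P_k$ satisfies the hypotheses of Proposition 4.1 with
$$
\begin{gathered}
\mu_k=\mu_f+\beta_k,\qquad L_k=L_f+\rho_k\|A\|^2+\beta_k,\\
G_k=G_f+\|A\|\|\gamma_k\|+(\rho_k\|A\|^2+\beta_k)D.
\end{gathered} \tag{5}
$$

**Theorem 1** (Anonymous, 2026). *Assume (A1)–(A3). Run Algorithm 1 with schedule (1). In its $k$-th call to Hom-APG, use (3) with the constants (5), accuracy $\eta=\epsilon_k$, and any positive $\lambda=\lambda_k=\Theta(\rho_k)$. Given $\epsilon\in(0,\frac12)$, stop as soon as $e_k\le\epsilon$. Then $x_{k+1}$ is $\epsilon$-optimal, and the total number of inner iterations is*
$$
\widetilde{\mathcal O}(\epsilon^{-1/2})\ \text{ if }\mu_f>0,\qquad\qquad \widetilde{\mathcal O}(\epsilon^{-1})\ \text{ if }\mu_f=0.
$$

**Remarks.**

**(a)** The guarantee is deterministic and uniform over $z_1\in\mathcal B$. It therefore implies the original statement in expectation over a random initial point.

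**(b)** The original tolerance is $\epsilon_0c_2^k$, and the result invoked for it (Li & Qu, 2021, Theorem 2) assumes $c_2<c_1$ and $c_1>\frac12$. In that range, (1) is the original schedule. For $c_2>c_1$, the minimum in (1) only tightens the tolerance.

**(c)** One may take $\lambda_k=\rho_k$. The original choice is a fixed positive combination of $L_k$ and $G_k$, minus $2\mu_k$. It is also $\Theta(\rho_k)$ for large $k$ when $A\ne0$.

**(d)** The explicit counts (3) replace counts derived from warm-start estimates. The original warm starts remain allowed: if one lies outside $\mathcal B$, a single extra Hom-PGD step brings it back.

**Where the proof is shorter.** Proposition 4.2 compares $x_{k+1}$ with $x^*$ directly. It never uses the exact minimizer of a subproblem, so no proximal-point theory is needed. Proposition 4.1 has no hypothesis on starting points, so successive subproblems need never be compared.

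## 5 Limitations

We treat the convex theorem only; the nonconvex extensions in Theorem 2 of Anonymous (2026) are separate results. Like the original, our proof assumes a Lipschitz Jacobian, which the unsmoothed gauge map need not have. The counts (3) require bounds on the problem constants, and the complexity retains logarithmic factors.

## A Related Work

The algorithm and Theorem 1 are due to Anonymous (2026). The one-step inequalities we use also have precedents, listed below. Our contribution is to show that they suffice without the stability and warm-start analyses built around them.

**Augmented Lagrangian methods.** Li & Qu (2021) bound the iterates following Rockafellar (1976). They then relate consecutive subproblem gaps in their Proposition 1, which rests on four further lemmas. The completed square in our Proposition 4.2 is the equality-constrained case of Xu (2021, Theorem 3), who treats the method without a proximal term and obtains last-iterate bounds through Rockafellar's results. We absorb the proximal term into the error and read the last-iterate bounds from the square itself.

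Burns & Liang (2026) analyze a fixed penalty through the hybrid proximal extragradient framework. Sujanani et al. (2026) obtain primal–dual guarantees with parameter-free variants. Both work in the composite setting, where a proximal step for (P) would be a projection onto $\mathcal C$.

**Accelerated proximal point methods.** Hom-APG is an instance of Catalyst (Lin et al., 2018), which builds on Güler (1992). The potential and comparison point in Lemma C.2 are standard (Tseng, 2008; d'Aspremont et al., 2021). Versions of them, and of inequality (7), occur in the Catalyst analysis itself. Frostig et al. (2015) also trade some strong convexity for an additive error, within a construction of quadratic lower models. We fix the weight in (7) at $\tau/2$, which leaves a linear recursion with constant coefficients. Carmon et al. (2022) modify Catalyst to remove logarithmic overhead, which Theorem 1 does not require.

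**Hidden convexity.** Lemma C.1 compares an iterate with the preimage of a point on a segment. This idea appears in Nesterov & Polyak (2006), Zhang et al. (2020) and Fatkhullin et al. (2023). Frostig et al. (2015) use the same cancellation of quadratic terms for proximal steps.

## B Preliminaries

A function $Q$ is $m$-strongly convex on $\mathcal C$ if, for all $x,w\in\mathcal C$ and $t\in[0,1]$,
$$
Q((1-t)x+tw)\le(1-t)Q(x)+tQ(w)-\frac m2t(1-t)\|x-w\|^2. \tag{6}
$$
If $Q(x)\le\min_{\mathcal C}Q+\delta$, the left side is at least $Q(x)-\delta$. Rearranging and dividing by $t>0$ gives
$$
Q(x)+(1-t)\frac m2\|x-w\|^2\le Q(w)+\frac\delta t. \tag{7}
$$

Next, apply (A3) at $x^*+t(x-x^*)$. There $\varphi$ equals $t\varphi(x)$, and $f$ is at most $f^*+t(f(x)-f^*)$. Subtracting $f^*$, dividing by $t$ and letting $t\downarrow0$ gives
$$
f(x)-f^*+\langle\gamma^*,\varphi(x)\rangle\ge0\qquad\text{for all }x\in\mathcal C. \tag{8}
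$$

## C Convergence Analysis

### C.1 Hom-APG

This subsection uses the setting of Proposition 4.1. Each $Q_j$ is $m$-strongly convex with $m=\mu+\lambda$.

**Lemma C.1.** *Each Hom-PGD step multiplies the gap $Q_j(\Psi(z))-\min_{\mathcal C}Q_j$ by at most $1-\sigma$. After the first step, this gap is at most $4M$.*

*Proof.* Write $Q=Q_j$ and $H=Q\circ\Psi$. On $\mathcal C$ we have $\|x-y_j\|\le2D$, so $\|\nabla Q\|\le G+2\lambda D$. Also, $\nabla Q$ is $(L+\lambda)$-Lipschitz. By the chain rule and (A2), $\nabla H$ is $M$-Lipschitz on $\mathcal B$. Consequently, for $z,z'\in\mathcal B$,
$$
H(z')\le H(z)+\langle\nabla H(z),z'-z\rangle+\frac M2\|z'-z\|^2\le H(z')+M\|z'-z\|^2.
$$
The next iterate $z^+$ minimizes the middle expression over $z'\in\mathcal B$. Thus
$$
H(z^+)\le H(z')+M\|z'-z\|^2\qquad\text{for all }z'\in\mathcal B. \tag{9}
$$
Let $\hat x$ minimize $Q$ on $\mathcal C$. Taking $z'=\Psi^{-1}(\hat x)$ proves the second claim, since $\|z'-z\|\le2$.

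For the first claim, put $x=\Psi(z)$ and take $z'=\Psi^{-1}((1-\sigma)x+\sigma\hat x)$. Then $\|z'-z\|\le\sigma\|x-\hat x\|/\kappa_1$, so (9) and (6) give
$$
H(z^+)\le(1-\sigma)H(z)+\sigma Q(\hat x)+\sigma\Big(\frac{M\sigma}{\kappa_1^2}-\frac{m(1-\sigma)}2\Big)\|x-\hat x\|^2.
$$
The bracket vanishes by the choice of $\sigma$. ∎

**Lemma C.2.** *If $Q_j(u_{j+1})\le\min_{\mathcal C}Q_j+\delta$ for every $j<N$, then*
$$
F(u_N)-\min_{\mathcal C}F\le e^{-\tau N/2}GD+8\delta/\tau^2.
$$

*Proof.* Translate the coordinates and subtract a constant so that $0\in\mathcal C$ minimizes $F$ and $F(0)=0$. With $u_{-1}=u_0$, define
$$
v_j=\frac{u_j-(1-\tau)u_{j-1}}\tau,\qquad E_j=F(u_j)+\frac\mu2\|v_j\|^2.
$$
The extrapolation rule reads $y_j=(u_j+\tau v_j)/(1+\tau)$. The test point $w=(1-\tau)u_j\in\mathcal C$ therefore satisfies
$$
u_{j+1}-w=\tau v_{j+1},\qquad y_j-w=\tau\,\frac{\tau u_j+v_j}{1+\tau}.
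$$
By (6), convexity of $\|\cdot\|^2$, and the identity $\lambda\tau^2=\mu(1-\tau^2)$,
$$
\begin{aligned}
F(w)&\le(1-\tau)\Big(F(u_j)-\frac{\mu\tau}2\|u_j\|^2\Big),\\
\frac\lambda2\|y_j-w\|^2&\le(1-\tau)\Big(\frac{\mu\tau}2\|u_j\|^2+\frac\mu2\|v_j\|^2\Big).
\end{aligned}
$$
Adding these gives $Q_j(w)\le(1-\tau)E_j$.

Apply (7) to $Q_j$ with $x=u_{j+1}$ and $t=\tau/2$. Since $Q_j\ge F\ge0$ on $\mathcal C$ and $m\tau^2=\mu$, we obtain
$$
(1-\tau/2)E_{j+1}\le(1-\tau)E_j+2\delta/\tau.
$$
Because $1-\tau\le(1-\tau/2)^2$ and $1-\tau/2\ge\frac12$, this implies
$$
E_{j+1}\le(1-\tau/2)E_j+4\delta/\tau. \tag{10}
$$
Iterating yields $F(u_N)\le E_N\le e^{-\tau N/2}E_0+8\delta/\tau^2$. Finally, $v_0=u_0$, so strong convexity gives $E_0\le\langle\nabla F(u_0),u_0\rangle\le GD$. ∎

*Proof of Proposition 4.1.* By Lemma C.1, the hypothesis of Lemma C.2 holds with $\delta=4Me^{-\sigma(T-1)}\le\tau^2\eta/16$. By (3), each of the two terms in its conclusion is then at most $\eta/2$. ∎

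### C.2 Outer Updates

*Proof of Proposition 4.2.* Put $r=\varphi(x_{k+1})$, so that $\gamma_{k+1}=\gamma_k+\rho_kr$. For any vector $\gamma$, completing the square in (2) gives
$$
\begin{aligned}
2\rho_k\big(P_k(x_{k+1})-f^*\big)={}&2\rho_k\big(f(x_{k+1})-f^*+\langle\gamma,r\rangle\big)\\
&+\|\gamma_{k+1}-\gamma\|^2-\|\gamma_k-\gamma\|^2+\|x_{k+1}-x_k\|^2.
\end{aligned} \tag{11}
$$
Since $P_k(x^*)=f^*+\frac{\beta_k}2\|x^*-x_k\|^2$, the hypothesis bounds the left side by $D^2+2\rho_k\epsilon_k\le c$.

Taking $\gamma=\gamma^*$ and using (8) gives $\|\gamma_{k+1}-\gamma^*\|^2\le\|\gamma_k-\gamma^*\|^2+c$, which proves the multiplier bound. Taking $\gamma=0$ gives $2\rho_k(f(x_{k+1})-f^*)\le\|\gamma_k\|^2+c$. Lastly, $\|r\|=\beta_k\|\gamma_{k+1}-\gamma_k\|$. ∎

### C.3 Proof of Theorem 1

Let $s=\frac12$ if $\mu_f>0$, and $s=1$ otherwise.

*Number of outer iterations.* Proposition 4.1 supplies the hypothesis of Proposition 4.2. Hence the stopping test certifies $\epsilon$-optimality, $\|\gamma_k\|=\mathcal O(\sqrt k)$, and $e_k\le ak\beta_k$ for some constant $a$.

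The method therefore stops no later than the first index $K$ with $aK\beta_K\le\epsilon$. Since $\beta_k$ decays geometrically, $K=\mathcal O(\log(1/\epsilon))$. By minimality, either $K=1$ or $\rho_K=\rho_{K-1}/c_1<aK/(c_1\epsilon)$. In both cases $\rho_K=\mathcal O(K/\epsilon)$.

*Cost of iteration $k$.* By (5), $L_k$ and $G_k$ are $\mathcal O(\rho_k)$. Since $\lambda_k=\Theta(\rho_k)$, the parameters of the $k$-th call satisfy
$$
M_k=\mathcal O(\rho_k),\qquad
\frac1{\sigma_k}\le1+\frac{2M_k}{\kappa_1^2\lambda_k}=\mathcal O(1),\qquad
\frac1{\tau_k}=\sqrt{1+\frac{\lambda_k}{\mu_f+1/\rho_k}}=\mathcal O(\rho_k^s).
$$
Both logarithms in (3) are $\mathcal O(k)$, because $\rho_k$ and $1/\epsilon_k$ grow geometrically. Thus $N_kT_k=\mathcal O(k^2\rho_k^s)$.

*Total cost.* Summing the geometric series gives
$$
\sum_{k=1}^KN_kT_k=\mathcal O(K^2\rho_K^s)=\mathcal O\big(\epsilon^{-s}\log^{2+s}(1/\epsilon)\big).\qquad∎
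$$

### C.4 Two Refinements

Theorem 1 is now proved. The same inequalities also recover two intermediate facts that the original proof relies on.

**Bounded multipliers.** Suppose $c_2<c_1$, and let $d_k=\|x_k-x^*\|^2+\|\gamma_k-\gamma^*\|^2$. Apply (7) to $P_k$ with $m=\beta_k$, $x=x_{k+1}$, $w=x^*$ and $t=t_k=(k+1)^{-2}$. Together with (11) and (8), this gives
$$
(1-t_k)d_{k+1}\le d_k+2\rho_k\epsilon_k/t_k.
$$
Since $\prod_{k\ge1}(1-t_k)=\frac12$ and $\sum_k\rho_k\epsilon_k/t_k<\infty$, the sequence $d_k$ is bounded. Hence $e_k=\mathcal O(\beta_k)$, and the total cost improves to $\mathcal O(\epsilon^{-s}\log^2(1/\epsilon))$.

**Linear convergence of Hom-APG.** Start the $j$-th Hom-PGD run at $\Psi^{-1}(u_j)$ and take $T=\lceil\sigma^{-1}\log(48/\tau^2)\rceil$. In the normalization of Lemma C.2, we have $u_j-y_j=\tau(u_j-v_j)/(1+\tau)$ and $\frac\mu2\|u_j\|^2\le F(u_j)$. The initial gap of that run is thus at most
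$$
Q_j(u_j)\le F(u_j)+\mu\|u_j\|^2+\mu\|v_j\|^2\le3E_j.
$$
By Lemma C.1, inequality (10) holds with $\delta=\tau^2E_j/16$, so $E_{j+1}\le(1-\tau/4)E_j$.

For $\lambda=L+G/D$, the quantity $1/\sigma$ is bounded in terms of $\Psi$ alone. The potential then halves every $\widetilde{\mathcal O}(\sqrt{\lambda/\mu})$ inner iterations. This is the accelerated rate in Proposition 4.1 of Anonymous (2026), whose proof also has a logarithmic factor in $T$.
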